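# Almost global finite-time stabilization of generic connected quantum systems with one control field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact convergence to an eigenstate for a closed $n$-level quantum system driven by one control field. We assume that the coupling graph is connected and that explicit non-resonance conditions hold. On every connected graph, these conditions hold for almost all energies and couplings. We construct a continuous, time-independent feedback of arbitrarily small amplitude that makes the target Lyapunov stable and steers every state outside one complex hyperplane to it in finite time. The settling time is bounded on compact sets of such states. With one preliminary constant pulse, a single bound holds for all initial states. The result requires neither a controllable linearization at the target nor small-time local controllability. We also show that the fractional-power law of Kuang, Guan and Dong for two-level systems does not settle in finite time from an open set of initial states.

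## 1 Introduction

Preparing an eigenstate is a basic task of quantum control. Lyapunov control computes a field from a state feedback on the model and then applies this field in open loop. A smooth feedback can only approach the target asymptotically, so exact preparation calls for a non-smooth one.

Kuang, Guan and Dong [1] proposed a fractional-power feedback for a two-level system. Their main theorem states that it reaches an eigenstate in finite time from every initial state. Fixed-time and prescribed-time designs for two levels followed in [2] and [3]. Su, Kuang and Dong [4] stated an extension to the end state of an $n$-level ladder with $n-1$ independent control fields, and left other coupling structures open. For one control field, Mirrahimi, Rouchon and Turinici [5] obtained almost global convergence when the linearization at the target is controllable. This requires the target to be coupled to every other level. Beauchard, Coron, Mirrahimi and Rouchon [6] treated uncontrollable linearizations by using eigenvectors of a perturbed Hamiltonian. The convergence in [5] and [6] is asymptotic.

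In classical control, finite-time stability is usually derived from an inequality $\dot V\le -cV^\theta$ with $0<\theta<1$ [7], or from homogeneity of negative degree [8]. In both cases the settling time tends to zero at the target. Coron's stabilization theorem [9] uses time-varying feedback and also assumes controllability in small time. This property already fails for a three-level ladder with one field, because of a quadratic obstruction of the type studied in [11, 12]. For a class of systems with uncontrollable linearization, Coron and Rivas [10] used quadratic terms to obtain exponential stabilization by time-varying feedback.

This paper makes three contributions. First, for every $n$, every connected coupling graph and generic parameters, we stabilize any prescribed eigenstate almost globally in finite time with one continuous feedback of arbitrarily small amplitude. Second, the settling time is bounded on compact subsets of the domain of attraction, even when small-time controllability fails. Third, we show that the theorem of [1] does not hold for the controller proposed there. Our theorem covers the system of [1] with a different controller.

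We borrow several tools: nilpotent approximation [13, 14], the damping law of [5], the perturbed eigenvectors of [6], and linearization along generic inputs [15, 16]. The new ingredient is a thin tube in which the decay rate is driven to infinity, together with a one-sided estimate that prevents solutions from lingering near the boundary of the tube.

Section 2 gives the model and a normal form. Section 3 constructs the controller and proves uniqueness of solutions. Section 4 proves the main theorem. Section 5 treats two examples, and Section 6 concludes. A lemma on periodic linear systems is proved in the Appendix.

**Notation.** Unit vectors that differ by a phase are identified, and $\mathcal P$ is the resulting state space. We fix a smooth non-increasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We write $y_-=\max\{-y,0\}$. The positive constants $C$ and $\alpha$ may change from line to line, but never depend on the design parameters $a$ and $\varepsilon$. The relation $f\asymp g$ means $\alpha g\le f\le Cg$. Derivatives of Lipschitz functions along solutions are taken almost everywhere.

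## 2 Finite-time stability of $n$-level quantum systems

### 2.1 System model and basic concepts

Let $n\ge2$ and consider
$$i\dot\psi=(H_0+uH_1)\psi,\qquad H_0=\operatorname{diag}(0,\omega_1,\dots,\omega_{n-1}),\tag{1}$$
where $H_1=(h_{lj})_{l,j=0}^{n-1}$ is Hermitian and $u$ is real. The target $\psi_f$ is the basis vector with index $0$. Any eigenstate can be put in this position by relabelling the levels and shifting the energy.

**Definition 1.** Let $u$ be a continuous feedback on $\mathcal P$ with $u(\psi_f)=0$. The target is *uniformly finite-time stable* on an open set $\mathcal D\ni\psi_f$ if the following hold. Solutions are unique in forward time, and $\psi_f$ is Lyapunov stable. For each compact subset of $\mathcal D$ there is $T<\infty$ such that all solutions starting in it satisfy $\psi(t)=\psi_f$ for $t\ge T$.

The *coupling graph* joins two levels $l\ne j$ when $h_{lj}\ne0$. Let $d_l$ be the distance from $0$ to $l$ in this graph. For $l\ge1$, put
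$$\Gamma_l=\sum_{0=l_0,l_1,\dots,l_d=l}\ \prod_{i=1}^{d}h_{l_il_{i-1}}\ \sum_{j=0}^{d-1}\ \prod_{i=1}^{j}\frac{-1}{\omega_{l_i}}\prod_{i=j+1}^{d-1}\frac1{\omega_l-\omega_{l_i}},\tag{2}$$
where $d=d_l$ and the first sum runs over the shortest paths from $0$ to $l$.

**Assumption 2.** The coupling graph is connected, the numbers $|\omega_1|,\dots,|\omega_{n-1}|$ are non-zero and distinct, and $\Gamma_l\ne0$ for all $l\ge1$.

**Remark 3.** Connectedness is necessary for stabilization, since the population of each component is conserved. On a given connected graph, the other conditions fail only on a closed null set of energies and couplings, whether the couplings are real or complex. Indeed, $\Gamma_l=h_{l0}$ if $d_l=1$. If $d_l\ge2$, keep only the couplings on one shortest path. Then only the term $j=0$ has a pole at $\omega_{l_1}=\omega_l$, so $\Gamma_l$ is a non-zero rational function.

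### 2.2 A normal form at the target state

The *rank condition* means that the Lie algebra generated by the drift and the control vector field spans the tangent space. Put $k=2n-4$.

**Lemma 4.** *Under Assumption 2, there are analytic coordinates $X=(x,y,w)\in\mathbb R^{2+k}$ centred at $\psi_f$ in which (1) reads*
$$\dot x=y,\qquad \dot y=v,\qquad \dot w=g(X)+\tilde g(X).\tag{3}$$
*Here $v$ is an invertible affine function of $u$ with analytic coefficients, and $v=u$ at $X=0$. There are integers $m_i,\nu_i\ge1$ with the following properties.*

*(i) Give $x,y,w_i$ the weights $1,1,m_i$. Then $g_i$ is a homogeneous polynomial of weight $m_i$, and all Taylor monomials of $\tilde g_i$ have greater weight. The components $g_i$ of weight $j$ depend on the variables $w_i$ of weight $j$ through a diagonalizable matrix with eigenvalues $\pm i\omega_l$, where $l\geq2$ and $d_l=j$. The levels are numbered so that $d_1=1$.*

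*(ii) The functions $G_i(\tau,\ell,\xi)=\tau^{1-\nu_i}g_i\big(\tau,-\ell,(\tau^{\nu_j}\xi_j)_j\big)$ are polynomials.*

*(iii) Call (3) without $\tilde g$ the model. Obtain the limit model by keeping only the monomials of $g$ that survive in $G$ at $\tau=0$. Both systems satisfy the rank condition everywhere. The model has a controllable linearization at its equilibria with $x>0$.*

**Proof.** In the chart $z_l=\psi_l/\psi_0$, with $z_0=1$, system (1) is $\dot z=f_0+uf_1$, where
$$(f_0)_l=-i\omega_lz_l,\qquad (f_1)_l=-i\sum_j(h_{lj}-z_lh_{0j})z_j .$$
Give $z_l$ the weight $d_l$. Every term of $(f_1)_l$ has weight at least $d_l-1$. The terms of weight $d_l-1$ form the field $\hat f_1=-i\hat Hz$, where $\hat H$ keeps the entries $h_{lj}$ with $d_l=d_j+1$. The system $\dot z=f_0+u\hat f_1$ will be the model.

For $u=1$, its equilibrium $z^*$ is the null vector of the triangular matrix $H_0+\hat H$. Let $L_l$ be the left eigenvector for $\omega_l$ whose $l$th entry is $1$. Solving the two triangular systems gives $L_l\hat Hz^*=\Gamma_l\neq0$. The eigenvalues $\pm i\omega_l$ of the real linearization at $z^*$ are distinct, so this linearization is controllable by the Hautus test. The same holds at the weighted dilates of $z^*$.

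The fields $\operatorname{ad}_{f_0}^j\hat f_1$ come from strictly triangular matrices. They generate a connected unipotent group, whose orbit through $z^*$ is open in $\{z_0=1\}$. Orbits of connected unipotent linear groups are closed (Chevalley–Rosenlicht, see [17, Section 3.1]). Hence the action is transitive, and the rank condition holds everywhere.

We now use the following form of nilpotent approximation [13], [14, Chapter 2]. Let $Y_1,\dots,Y_{k+2}$ be brackets of $f_0$ and $\hat f_1$ that form a basis at $0$ and have minimal total length. Use the coordinates
$$(t_i)\mapsto\exp(t_1Y_1)\circ\cdots\circ\exp(t_{k+2}Y_{k+2})(0),$$
and grade $t_i$ by the length of $Y_i$. Then both fields have only terms of degree at least $-1$, and their parts of degree $-1$ satisfy the rank condition everywhere.

Take $Y_1=\hat f_1$ and $Y_2=[\hat f_1,f_0]$. Put $w_i=t_{i+2}$, and let $m_i$ and $\nu_i$ count the factors $\hat f_1$ and $f_0$ in $Y_{i+2}$. The coordinate map intertwines the dilations with weights $(1,1,m_i)$ and $(d_l)$. It is therefore a global polynomial change of coordinates. Moreover, $\hat f_1w_i=0$.

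Define $x,y$ by $z_1=-h_{10}(\omega_1x+iy)$. In the model, $\dot x=y$ and $\dot y=u-\omega_1^2x$. The functions $y$ and $x$ equal $t_1$ and $t_2$, respectively, plus linear combinations of coordinates of greater length. They can thus replace $t_1$ and $t_2$ in the statement just quoted. Put $g=f_0w$. Its properties in (i) follow because $f_0$ is linear in $z$ and preserves weights. The bound on the degree of $f_0$ gives (ii), and the parts of degree $-1$ form the limit model.

For system (1) itself, replace $x$ and $w$ by the first integrals of $f_1$ that agree with them on $\{y=0\}$. Then replace $y$ by $f_0x$, and put $v=\dot y$. Since $f_1-\hat f_1$ has only terms of higher weight, each coordinate changes by terms of higher weight. This gives (3). ∎

For $n=3$ and $d_2=2$, we use the explicit model coordinates of Example 11, which have the same properties. For $n=2$ the variable $w$ is absent, and the quantities $\eta$ and $N$ below are zero.

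## 3 Finite-time controller design for $n$-level quantum systems

Where $x>0$, the ratio $\lambda=-y/x$ is the decay rate of $x$. Inside a thin tube, the controller will raise $\lambda$ to infinity in finite time. Near the target but outside the tube, it will drive $\lambda$ to a negative value, at which the tube attracts solutions. The tube is prolonged along a curve of equilibria to a state $\psi_*$, towards which a Lyapunov control steers distant states.

### 3.1 Coordinates along the tube

For $x>0$, define $\sigma$ and $\zeta$ by
$$\sigma=\log x,\qquad \lambda=-y/x=e^{\vartheta(\zeta)p(\sigma)}\sinh\zeta,\qquad\vartheta(\zeta)=1-\chi(\zeta/\zeta_1).$$
The number $\zeta_1\in(0,1/50]$ and the smooth $1$-periodic function $p$ are chosen in Lemma 5. We take $p$ so small that $|p|,|p_\sigma|\le1/2$ and $\lambda_\zeta\asymp\cosh\zeta$. Fix a smooth non-decreasing function $\mu(\zeta)$ equal to $1$ for $\zeta\le1/2$ and to $\sinh\zeta$ for $\zeta\ge1$. Put
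$$\tau=1/\mu,\qquad \ell=\lambda/\mu,\qquad \xi_i=\frac{w_i}{x^{m_i}\mu^{m_i-\nu_i}},\qquad \nu=\max\{4,\nu_1,\dots,\nu_k\}.$$
For $\zeta\ge-4$ we have $|\ell|\asymp\min\{1,|\zeta|\}$.

A prime denotes the derivative in the time $s$ defined by $ds=\mu\,dt$. With $D=\operatorname{diag}(m_i)$ and $D_1=\operatorname{diag}(m_i-\nu_i)$, system (3) becomes
$$\sigma'=-\ell,\qquad v/x=\lambda^2(1+\vartheta p_\sigma)-\mu\lambda_\zeta\,\zeta',\tag{4}$$
$$\xi'=G(\tau,\ell,\xi)+\ell D\xi-(\log\mu)_\zeta\,\zeta'D_1\xi+R.\tag{5}$$
The term $R$ comes from $\tilde g$. For bounded $\xi$, $\zeta\ge-4$ and small $x\mu^\nu$, it is $O(x\mu^\nu)$ together with its first derivatives in $(\zeta,\xi)$.

Call a smooth function of $(\sigma,\zeta)$ *regular* if it is $1$-periodic in $\sigma$, independent of $\sigma$ for $\zeta\le\zeta_1$, and smooth in $(\sigma,\tau)$ up to $\tau=0$ for $\zeta\ge1$. Such a function is bounded on $\zeta\ge-4$, as is each of its derivatives.

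For frozen $\zeta$, the equation
$$-\ell\,\bar\xi_\sigma=G(\tau,\ell,\bar\xi)+\ell D\bar\xi$$
can be solved weight by weight. At weight $j$ it is linear, and its matrix is $j\ell I$ plus a constant matrix with eigenvalues $\pm i\tau\omega_l$. For $\zeta\le\zeta_1$ the matrix is constant and invertible. For $\zeta>0$ the Floquet multipliers have modulus $e^{j}\neq1$. Hence there is a unique regular solution $\bar\xi(\sigma,\zeta)$. Define the regular functions
$$F=G_\xi(\tau,\ell,\bar\xi)+\ell D,\qquad b=\bar\xi_\zeta+(\log\mu)_\zeta D_1\bar\xi,\qquad B=-\ell b_\sigma-Fb .$$

**Lemma 5.** *One can choose $\zeta_1$, an arbitrarily small $p$, and a regular row vector $\phi$ vanishing for $\zeta\le-1/10$, such that the following holds for every frozen $\zeta\in(-\infty,\infty]$. We have $\phi b<1$, and the linear system $\theta'=(F+B\phi)\theta$, with $\sigma'=-\ell$, is exponentially stable.*

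The proof is in the Appendix. By stability, there is a regular positive definite matrix $P$ with
$$-\ell P_\sigma+(F+B\phi)^{\mathrm T}P+P(F+B\phi)=-I.\tag{6}$$

Since $F$ is invertible at $\zeta=0$, system (3) has a curve of equilibria $y=v=0$, $\xi=\bar\xi|_{\zeta=0}+\xi_E(x)$, where $\xi_E$ is smooth and $\xi_E(0)=0$. Its points are eigenvectors of $H_0+uH_1$. For small $\delta,\delta_0>0$, define
$$\eta=\xi-\bar\xi-\xi_E(x),\qquad \beta_0=(1-\phi b)^{-1},\qquad \tilde\eta=(I+\beta_0b\phi)\eta,$$
$$c=\zeta-\chi_\delta\,\beta_0\phi\eta,\qquad \chi_\delta=1-\chi(-\delta\log|\eta|),$$
$$N=\min\{\delta_0,(\tilde\eta^{\mathrm T}P\tilde\eta)^{1/2}\},\qquad \varrho=x\,\mu(c)^\nu .$$
The cutoff $\chi_\delta$ equals $1$ near $\eta=0$, vanishes for $|\eta|\ge e^{-1/\delta}$, and satisfies $|\eta||\nabla\chi_\delta|\le C\delta$. For small $\delta$ we thus have $|c-\zeta|\le1/100$ and $\varrho\asymp x\mu^\nu$. Also, $c=\zeta$ when $c\le-1/5$. Since $\det(I+\beta_0b\phi)=\beta_0$, we have $N\asymp|\eta|$ when $N<\delta_0$ and $\zeta\ge-4$.

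Finally, let $\|w\|=\max_i|w_i|^{1/m_i}$ and $\|X\|=\max\{|x|,|y|,\|w\|\}$, and put
$$U=\max\{4|x|,\ 2|y|,\ \sqrt{y_-},\ \|w\|/C_0\}.\tag{7}$$
The constant $C_0\ge1$ depends only on $g$ and is fixed in Step 3 of Section 4. The functions $U$ and $\|X\|$ are locally Lipschitz for $X\ne0$, because a root is inactive in the maximum near its own zeros.

**Lemma 6.** *Choose $\delta$, then $\delta_0$, then $a$ sufficiently small. For any input $v$, the following hold in $\Omega=\{x>0,\ \zeta\ge-4,\ \varrho\le a\}$.*

*(i) $c'$ is an affine function of $v$ with negative slope. On the curve of equilibria it vanishes for $v=0$.*

*(ii) If $v\ge U$ and $\lambda\ge-1$, then $c'\le-\alpha$.*

*(iii) There is $M\ge1$, independent of $a$, such that for $N<\delta_0$,*
$$|\zeta'|\le C(|c'|+N+\varrho|\ell|),\qquad N'\le-\alpha N+M(|c'|+\varrho|\ell|).\tag{8}$$

**Proof.** For $|\eta|\le1$, equation (5) gives
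$$\eta'=F\eta-b\zeta'+O\big(|\eta|^2+(|\eta|+\varrho)|\zeta'|+\varrho(|\eta|+|\ell|)\big).\tag{9}$$
To obtain the last term, note that the drift terms caused by $R$ and $\xi_E$ are $O(\varrho)$ together with their first derivatives. They vanish at $\zeta=0$, $\eta=0$, since these points are equilibria.

Differentiating $c$ gives $c'=\beta\zeta'+R_c$, where $\beta$ and $R_c$ depend only on the state. Outside the support of $\chi_\delta$, we have $\beta=1$ and $R_c=0$. On this support,
$$\beta=1-\chi_\delta+\chi_\delta\beta_0+O(\delta+a),\qquad R_c=O(|\eta|+\varrho|\ell|),$$
with constants independent of $\delta$. By Lemma 5, $\beta_0\asymp1$, so $\beta\asymp1$. With (4), this proves (i) and the first bound in (8).

For $|\lambda|\le1$ we have $U/x\ge4$. For $\lambda\ge1$ we have $U/x\ge\sqrt{\lambda/x}\ge4\lambda^2$, since $x\lambda^3\le Ca$. Under the hypotheses of (ii), equation (4) therefore gives $\zeta'\le-\alpha$, with $\alpha$ independent of $\delta$. Since $R_c=O(e^{-1/\delta}+a)$, assertion (ii) follows.

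Choose $\delta_0\le1/4$ so small that $N<\delta_0$ implies $\chi_\delta=1$. There $\tilde\eta=\eta+b(\zeta-c)$ and $\zeta-c=\phi\tilde\eta$. Hence
$$\tilde\eta'=(F+B\phi)\tilde\eta-bc'$$
up to an error of the form in (9). Apply (6), insert the bound on $|\zeta'|$, and decrease $\delta_0$ and $a$ to absorb the terms $N^2$ and $\varrho N$. This gives the second bound in (8). ∎

### 3.2 The control law

We fix $a$ small and then take $\varepsilon$ small depending on $a$. Put $\varepsilon_1=\varepsilon e^{-5/a}$, and define $\Phi$ by
$$\Phi(0)=0,\qquad \varrho\,\Phi_\varrho=A(\varrho):=a\big(1-\chi(2\varrho/\varepsilon_1)\big).$$
Thus $\Phi=0$ for $\varrho\le\varepsilon_1/2$, and $A=a$ for $\varrho\ge\varepsilon_1$. Let
$$q=c-\Phi(\varrho),\qquad S=\frac{|c|}2+\frac N{8M}.$$
The function $q$ measures progress along the tube. Differentiation gives
$$(\log\varrho)'=-\ell+\nu\,\frac{d\log\mu}{d\zeta}(c)\,c',\qquad c'=\Theta\,(q'-A\ell),\tag{10}$$
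where $1\le\Theta\le1+Ca\le9/8$.

Suppose that $N<\delta_0$. Then $|c-\zeta|\le CN$, so $\ell\operatorname{sign}c\ge|\ell|-CN$. From (8) and (10),
$$S'\le\tfrac34|q'|-\tfrac18(2A-\varrho)|\ell|-\alpha N.\tag{11}$$
Since $|\ell|+N\ge\alpha\min\{1,S\}$, it follows that
$$S'\le\tfrac34|q'|-\alpha a\min\{1,S\}\qquad\text{if }\varepsilon_1\le\varrho\le a.\tag{12}$$

Let $\psi_*$ be the point of the curve of equilibria with $x=x_*:=a/4$. It is an eigenvector of $H_0+\gamma H_1$ with $0<\gamma\le Ca$. Let $E$ be the closed arc of this curve from $\psi_f$ to $\psi_*$. Put $q_*=q(\psi_*)$ and
$$\mathcal D=\{\psi\in\mathcal P:\langle\psi_*|\psi\rangle\ne0\}.$$
For $\varrho\ge\varepsilon_1$, the function
$$q-q_*=c-a\log(\varrho/x_*)\tag{13}$$
does not depend on $\varepsilon$.

**Lemma 7.** *There are a smooth feedback $u_0=O(a)$ on $\mathcal P$ and a continuous function $V$, both independent of $\varepsilon$, with the following properties.*

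*(i) Near $\psi_*$, the feedback $u_0$ gives $q'=q_*-q$.*

*(ii) Under $u_0$, the function $V$ decreases strictly along solutions in $\mathcal D\setminus\{\psi_*\}$. It is maximal exactly on $\mathcal P\setminus\mathcal D$.*

*(iii) On $E$, the function $V$ is strictly decreasing in $x$. The input $v_0$ corresponding to $u_0$ is positive on $E\setminus\{\psi_*\}$.*

**Proof.** After the weighted dilation by $1/x_*$, system (3) tends to the model as $a\to0$. So its linearization at $\psi_*$ is controllable. This means that the energy gaps of $H_0+\gamma H_1$ from $\psi_*$ have distinct non-zero moduli, and that $H_1$ couples $\psi_*$ to every other eigenvector. Following [5], let
$$V_0=1-|\langle\psi_*|\psi\rangle|^2,\qquad J=\operatorname{Im}\big(\langle\psi|\psi_*\rangle\langle\psi_*|H_1|\psi\rangle\big),\qquad u^1=\gamma(1+J).$$
Under $u^1$ we have $\dot V_0=-2\gamma J^2$. If $J$ vanishes on a time interval, then $u=\gamma$ there. Independence of the frequencies then forces $\psi=\psi_*$ or $\psi\notin\mathcal D$. The same argument shows that the closed-loop linearization at $\psi_*$ is Hurwitz.

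Let $u^0$ be the smooth local feedback that gives $q'=q_*-q$. It exists by Lemma 6(i) and (10). By (12), it makes $|q-q_*|+S$ decay exponentially. This function is comparable to the distance from $\psi_*$, so this closed-loop linearization is also Hurwitz.

By pole placement, we can join $u^0$ to $u^1$ through a smooth family of local feedbacks $u^\theta$, $0\le\theta\le1$, that equal $\gamma$ at $\psi_*$ and have Hurwitz linearizations. Let $P_\theta$ be corresponding Lyapunov matrices in local coordinates $Z$ centred at $\psi_*$. For a small $\delta_1>0$, put
$$\theta(Z)=\chi(-\delta_1\log|Z|),\qquad u_0=u^{\theta(Z)},\qquad V_1=Z^{\mathrm T}P_{\theta(Z)}Z,$$
and extend $u_0$ by $u^1$. We have $|Z||\nabla\theta|=O(\delta_1)$. Hence, in a ball independent of $\delta_1$, the function $V_1$ decreases strictly along non-constant solutions, and along $E$ towards $\psi_*$. For small $\delta_1$ there are small levels $a_0,a_1>0$ with
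$$\{u_0\ne u^1\}\subset\{V_0<a_0\},\qquad \{V_0\le a_0\}\subset\{V_1<a_1\}.$$
Take $V=\min\{V_1,a_1\}+\max\{V_0,a_0\}$, with the first term extended by $a_1$. This gives (i) and (ii).

The arc $E$ is short and regular, so $V_0$, and hence $V$, decreases along it towards $\psi_*$. By (ii) there is no closed-loop equilibrium on $E\setminus\{\psi_*\}$, so $v_0$ does not vanish there. Near $\psi_*$ it is positive by (13) and Lemma 6(i). ∎

We now define the controller. Let
$$v_1=v_0+\chi(\|X\|/\varepsilon)(U-v_0),$$
and let $v_2$ be the input that gives $q'=\varepsilon$ in $\Omega$. Put
$$\Lambda=\max\Big\{\chi\Big(\frac N{\sqrt a}\Big)\chi\Big(\frac\varrho\varepsilon\Big)\chi(-2-c),\ \ \chi\Big(\frac S{\sqrt\varepsilon}\Big)\chi\Big(\frac{q_*-q}\varepsilon\Big)\Big\}$$
in $\Omega$, and $\Lambda=0$ elsewhere. We assume $4\sqrt a<\delta_0$. The control law is
$$v=(1-\Lambda)v_1+\Lambda v_2\tag{14}$$
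in the chart of Lemma 4, and $u=u_0$ outside it.

**Theorem 8.** *Let Assumption 2 hold and let $\bar u>0$. For $a$ and then $\varepsilon$ sufficiently small, the feedback (14) is continuous on $\mathcal P$ and locally Lipschitz away from $\psi_f$. It satisfies $u(\psi_f)=0$ and $|u|\le\bar u$. Every initial state has a unique forward solution, and*
$$\tfrac d{dt}\|X\|\le C\|X\|\qquad\text{for }0<\|X\|\le\varepsilon.\tag{15}$$
*As $\varepsilon\to0$, the set where $u\ne u_0$ eventually lies in any given neighbourhood of $E$.*

**Proof.** Where $\Lambda>0$, we have $N\le2\sqrt a$ and $\mu\le Cx^{-1/4}$. By (8) and (10), the input $v_2$ gives $|\zeta'|\le C\sqrt a$ there. Using (4), we obtain
$$\|X\|\le C\mu x\le Cx^{3/4},\qquad -Cx\le v_2\le C\mu^2x\le C\sqrt x.\tag{16}$$
The first entry of $\Lambda$ is supported in $\varrho\le2\varepsilon$. By (13), the support of the second shrinks to $E$. So $\Lambda$ vanishes near $\varrho=a$. It also vanishes on $\zeta=-4$, and by (16) its support meets $\{x=0\}$ only at the origin. These facts and (16) give the assertions on regularity, amplitude and support.

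For (15), only the component $y$ needs attention. If $y>0$, then $\mu=1$ wherever $\Lambda>0$, and so $v\le C\|X\|$. If $y<0$, then $v\ge-C\|X\|$. By (15), no solution leaves the origin. Uniqueness elsewhere follows from the Lipschitz property. ∎

## 4 Analysis of finite-time stability of $n$-level quantum control systems

**Theorem 9.** *Let Assumption 2 hold and let $\bar u>0$. For $a$ and then $\varepsilon$ sufficiently small, the continuous feedback (14) satisfies $|u|\le\bar u$ and makes $\psi_f$ uniformly finite-time stable on $\mathcal D=\{\psi:\langle\psi_*|\psi\rangle\ne0\}$.*

*Moreover, there are $\gamma_1\in[-\bar u,\bar u]$, $\delta_*>0$ and $T_*<\infty$ with the following property. Apply $u=\gamma_1$ until $|\langle\psi_*|\psi\rangle|\ge\delta_*$, and apply (14) from then on. Then every initial state in $\mathcal P$ satisfies $\psi(t)=\psi_f$ for $t\ge T_*$.*

**Proof.** Below, a *bounded time* may depend on $a$ and $\varepsilon$, but not on the solution. A *minimal set* is a non-empty compact invariant subset of $\mathcal D\setminus\{\psi_f\}$ in which every forward orbit is dense. Let $\mathcal A=\mathcal A_1\cup\mathcal A_2\subset\Omega$, where
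$$\mathcal A_1=\{\varrho\le\varepsilon_1,\ N\le\sqrt a,\ c\ge-3\},\qquad \mathcal A_2=\{\varrho\ge\varepsilon_1,\ S\le\sqrt\varepsilon,\ q\ge q_*\}.$$

The proof rests on a one-sided estimate. Consider a point of $\Omega\setminus\mathcal A$ with $N<\delta_0$ and $c\ge-3$, at which $q\ge q_*$ or $x\le x_*/2$. At such a point,
$$q'\le\varepsilon\quad\Longrightarrow\quad(q+S)'\le-\varepsilon.\tag{17}$$
Indeed, $q'\le\varepsilon$ implies $q'+\frac34|q'|\le2\varepsilon$. If $\varrho\le\varepsilon_1$, then $N>\sqrt a$, and (11) gives $(q+S)'\le C\varepsilon-\alpha\sqrt a$. If $\varrho\ge\varepsilon_1$, then $S>\sqrt\varepsilon$, because $S\le\sqrt\varepsilon$ and $x\le x_*/2$ would imply $q>q_*$ by (13). In this case (12) gives $(q+S)'\le2\varepsilon-\alpha a\sqrt\varepsilon$. Both bounds are at most $-\varepsilon$ for small $\varepsilon$.

We proceed in four steps.

**Step 1** Every solution starting in $\mathcal A$ reaches $\psi_f$ in bounded time.

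**Step 2** Some neighbourhood $\mathcal B$ of $\psi_f$, independent of $\varepsilon$, contains no minimal set.

**Step 3** The target is Lyapunov stable, and all solutions starting close to it reach it in bounded time.

**Step 4** There is no minimal set, and the conclusions of the theorem hold.

**Proof of Step 1.** Take a solution starting in $\mathcal A_1$. As long as
$$N\le\sqrt a,\qquad c\ge-3,\qquad \varrho\le\varepsilon,\tag{18}$$
we have $\Lambda=1$, $q'=\varepsilon$ and $|c'|\le Ca$. At $N=\sqrt a$, inequality (8) gives $N'<0$. At $c=-3$, equation (10) gives $c'>0$. For $c\ge1$, it gives $\varrho'<0$. For $c\le1$,
$$\Phi(\varrho)=c-q\le1-q(0)\le4+\Phi(\varepsilon_1),$$
so $\varrho\le\varepsilon_1e^{4/a}<\varepsilon$. Thus (18) persists. Since $\sigma'$ and $c'$ are bounded, it holds for all $s\ge0$.

We now have $c\ge q\ge\varepsilon s-4$, and hence $\mu\ge\alpha e^{\varepsilon s}$. The total elapsed time is
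$$\int_0^\infty\frac{ds}\mu\le\frac C\varepsilon.$$
As $s\to\infty$, we have $x\le\varepsilon\mu(c)^{-\nu}\to0$. By (16), $X\to0$.

In $\mathcal A_2$ we again have $q'=\varepsilon$. By (12), the bound $S\le\sqrt\varepsilon$ persists while $\varrho\ge\varepsilon_1$. Since $q_*\le q\le1$ on $\mathcal A_2$, the solution reaches $\varrho=\varepsilon_1$ in bounded time. It is then in $\mathcal A_1$.

In particular, minimal sets do not meet $\mathcal A$.

**Proof of Step 2.** By Lemma 7, $v_0(0)>0$. Choose $\mathcal B=\{\|X\|\le r_*\}$ with $r_*\le x_*/2$ so small that, in $\mathcal B$, we have $v_0\ge U$, and $\varrho\ge a$ implies $c\ge1$. Then $v_1\ge U$ in $\mathcal B$. Put $\mathcal G=\{x>0,\ \varrho<a\}$, and consider a solution while it stays in $\mathcal B\setminus\{0\}$.

*The solution enters $\mathcal G$ within time $3$.* Outside $\mathcal G$ we have $\Lambda=0$ and $v\ge U>0$. The inequality $\dot y\ge\sqrt{y_-}$ makes $y$ positive within time $2$. The inequality $\ddot x\ge4|x|$ then makes $x$ positive within a further time $1$. Points of $\mathcal B$ with $x,y>0$ lie in $\mathcal G$.

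*It stays in $\mathcal G$.* At $\varrho=a$ we have $\ell>0$, and $c'<0$ by Lemma 6(ii). So $\varrho'<0$ by (10). Near a point with $x=0$ and $X\ne0$, the input $v$ has a positive lower bound. A solution arriving there from $x>0$ therefore has $y<0$, with $y^2/x$ bounded away from zero. Since $\nu\ge4$, this forces $\varrho\to\infty$, which is impossible in $\mathcal G$.

On $\mathcal G$, define
$$W=\max\{c+S,\,-\tfrac14\}-\Phi(\varrho).$$
Suppose that the solution is outside $\mathcal A$ and that $c+S>-1/4$. Then $W=q+S$, $c>-3/5$ and $\lambda\ge-1$. By Lemma 6(ii) and (10), the input $v_1$ gives $q'<0$. So the control (14) gives $q'\le\varepsilon$. If $N<\delta_0$, then (17) applies. If $N=\delta_0$, then $\Lambda=0$ and $N'=0$ almost everywhere, so
$$W'\le c'/2+Ca(1+|c'|)\le-\alpha.$$
We conclude that, outside $\mathcal A$,
$$W'\le-\varepsilon\qquad\text{if }c+S>-\tfrac14.\tag{19}$$
If instead $c+S\le-1/4$, then $\zeta=c\le-1/2$, $\varrho=x$ and $\dot x\ge x/2$. So $W'\le0$ in this case too.

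A minimal set in $\mathcal B$ would lie in $\mathcal G\setminus\mathcal A$, and $W$ would be constant on it. By (19), it would satisfy $\dot x\ge x/2$ everywhere. This contradicts compactness.

**Proof of Step 3.** We show that a solution can stay in $\{0<\|X\|\le\varepsilon_1/2\}\setminus\mathcal A$ only for a bounded time. In this set, $v_1=U$.

*Arrival in the sector $\lambda\le-1/2$.* On $\mathcal G$ we have
$$-\tfrac14-\Phi(a)\le W\le\tfrac32\max\{c,0\}+1 .$$
While $c+S>-1/4$, inequality (19) therefore gives
$$\dot W\le-\varepsilon\mu\le-\varepsilon\max\{1,\alpha e^{2W/3}\}.$$
Hence $c+S\le-1/4$ after a bounded time, however large $W$ is initially. In the present ball, $\Phi=0$ whenever $c\le0$. So the monotonicity of $W$ keeps $c+S\le-1/4$. From now on,
$$0<x\le2y,\qquad \mu=1,\qquad q=c=\zeta,\qquad\lambda=\sinh\zeta .$$

*A bound on $w$.* We have $U\ge2y$. Where $\Lambda>0$, we also have $v_2=x(\lambda^2-\varepsilon\cosh\zeta)\ge y/4$. Thus $\dot y\ge y/4$. Moreover, $\dot y\ge\alpha\|X\|$, by (7) if $\Lambda=0$ and by (16) if $\Lambda>0$. Together with (15), this gives $y\ge\alpha\|X\|$ after one more unit of time. The variables $\hat w_i=w_i/y^{m_i}$ are then bounded and satisfy
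$$\dot{\hat w}=g(x/y,1,\hat w)-(\dot y/y)D\hat w+O(\varepsilon).$$
For small $\varepsilon$, the last term has norm at most $1$. By Lemma 4(i), the linear part of $g$ at each weight preserves a Euclidean norm. The damping is at least $1/4$, and the remaining terms of $g$ involve only $x/y\in[0,2]$ and variables of lower weight. Induction on the weight gives $\|\hat w\|\le C_0$ after a bounded time, with $C_0$ depending only on $g$. This is the constant used in (7). From then on, $U=\max\{4x,2y\}$.

*Entry into $\mathcal A_1$.* The input $U$ now gives
$$\dot\lambda=\lambda^2-\max\{4,-2\lambda\}.\tag{20}$$
The input $v_2$ gives $\dot\lambda\ge\varepsilon$, and is used only for $\zeta>-4$. So after a bounded time, $-2-\varepsilon^2\le\lambda\le-1/2$ holds permanently. In this range $U$ gives $q'\le3\varepsilon^2$, and (14) gives $q'\le\varepsilon$. By (17), $(q+S)'\le-\varepsilon$ where $N<\delta_0$. Where $N=\delta_0$, we have $(q+S)'\le3\varepsilon^2$.

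While $N>2\sqrt a$ we have $v=U$, so $\lambda$ approaches $-2$ exponentially by (20). System (5) is then a cascade of exponentially stable linear blocks with bounded initial data. Hence $\eta$ approaches an $O(\varepsilon)$-neighbourhood of zero at a uniform rate. It follows that $N>2\sqrt a$ cannot hold for longer than some time $T_1$ independent of $\varepsilon$.

Since $|\dot N|\le C$, every interval of length $T_1+1$ contains a time at least $\alpha$ during which $N<\delta_0$. Over such an interval, $q+S$ decreases by at least
$$\alpha\varepsilon-3\varepsilon^2(T_1+1)>0.$$
But $q+S$ is bounded in the present range of $\lambda$. This proves the claim.

By (15), solutions starting close enough to the origin stay in any prescribed ball for any prescribed time. They therefore reach $\mathcal A\cup\{0\}$ in bounded time, and then reach the origin in bounded time by Step 1. Applying (15) over this bounded interval proves Lyapunov stability.

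**Proof of Step 4.** Suppose that minimal sets $\mathcal K_\varepsilon$ exist for a sequence $\varepsilon\to0$. Passing to a subsequence, we may assume that they converge to a compact set $\mathcal K$ in the Hausdorff metric. By Lemma 7(ii), the maximum of $V$ on $\mathcal K_\varepsilon$ is attained in the closure of $\{u\ne u_0\}$. Hence $V\le\max_EV=V(\psi_f)$ on $\mathcal K$.

Fix an interior point $Q$ of the arc $E$. Near $Q$ we have $q>q_*$, and $u_0$ gives $q'<0$. The Lipschitz function
$$W_Q=q+S-q(Q)$$
is independent of $\varepsilon$ there. By (12), it decreases strictly along the flow $\varphi_t$ of $u_0$. By (17), it also decreases strictly under (14) outside $\mathcal A$.

We join the zero set of $W_Q$ to the level set $\Sigma=\{V=V(Q)\}$. For $Z\in\Sigma$ near $Q$, there is a unique small time $t(Z)$ with $W_Q(\varphi_{t(Z)}Z)=0$. It is continuous in $Z$, and $t(Q)=0$. Take a continuous cutoff $\theta:\Sigma\to[0,1]$ with small support and equal to $1$ near $Q$. Define
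$$\Sigma_Q=\{\varphi_{\theta(Z)t(Z)}Z:Z\in\Sigma\}.$$
This is a compact cross-section of $\varphi_t$. It bounds a region containing $\psi_*$, which the flow $\varphi_t$ enters and which coincides with $\{W_Q\le0\}$ near $Q$.

On the modified part of $\Sigma_Q$ we have $(V-V(Q))W_Q\le0$. Both $V$ and $W_Q$ are strictly decreasing in $x$ along $E$. Consequently, $\Sigma_Q\cap E=\{Q\}$. For small $\varepsilon$, the feedback (14) thus equals $u_0$ near $\Sigma_Q$, except close to $Q$, where $W_Q$ decreases outside $\mathcal A$. Solutions avoiding $\mathcal A$ can therefore cross $\Sigma_Q$ only inwards. So $\mathcal K_\varepsilon$ lies on one side of $\Sigma_Q$.

Let $\varepsilon\to0$, and then shrink the support of $\theta$. We find that $\mathcal K$ lies in $\{V\le V(Q)\}$ or in $\{V\ge V(Q)\}$. Since $Q$ is arbitrary and $\psi_*$ minimizes $V$, the function $V$ is constant on $\mathcal K$. Any point of $\mathcal K\setminus E$ would lie on a short orbit segment of $\varphi_t$ contained in $\mathcal K$, contrary to Lemma 7(ii). Hence $\mathcal K$ is a single point of $E$. There are three cases.

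- If $\mathcal K=\{\psi_f\}$, then $\mathcal K_\varepsilon\subset\mathcal B$ for small $\varepsilon$. This contradicts Step 2.
- If $\mathcal K$ is an interior point $Q$, then $W_Q'\le-\varepsilon$ on $\mathcal K_\varepsilon$. This contradicts compactness.
- If $\mathcal K=\{\psi_*\}$, then $q'=(1-\Lambda)(q_*-q)+\Lambda\varepsilon$ on $\mathcal K_\varepsilon$. Evaluating this at a minimum of $q$ gives $q\ge q_*$ on $\mathcal K_\varepsilon$. Hence $q'\le\varepsilon$, and (17) again contradicts compactness.

So there is no minimal set for small $\varepsilon$. Every solution starting in $\mathcal D$ stays in a compact subset of $\mathcal D$, because $V$ is non-increasing near $\mathcal P\setminus\mathcal D$. If it never entered the open neighbourhood of Step 3, its $\omega$-limit set would contain a minimal set. Thus it enters this neighbourhood. By continuous dependence, the entry time is bounded on compact sets of initial states. Together with Theorem 8 and Step 3, this proves the first assertion.

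For the second, take $\gamma_1\ne\gamma$ close to $\gamma$. The spectrum of $H_0+\gamma_1H_1$ is simple. Since $H_1$ couples $\psi_*$ to all other eigenvectors of $H_0+\gamma H_1$, first-order perturbation theory shows that no eigenvector of $H_0+\gamma_1H_1$ is orthogonal to $\psi_*$. Therefore
$$\max_{0\le t\le1}\big|\langle\psi_*|e^{-it(H_0+\gamma_1H_1)}|\psi\rangle\big|>0\qquad\text{for all }\psi\in\mathcal P.$$
Let $\delta_*>0$ be the minimum of this expression over $\mathcal P$. The pulse lasts at most one unit of time and ends in the compact set $\{|\langle\psi_*|\psi\rangle|\ge\delta_*\}\subset\mathcal D$. The first assertion now gives $T_*$. ∎

**Remark 10.** An exceptional set cannot be avoided with continuous time-independent feedback. A globally attracting stable point would make $\mathcal P$ contractible, which it is not. The theorem gives no explicit value of $T_*$, and the construction does not aim at a short settling time.

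## 5 Examples

**Example 11 (three-level ladder).** Let $n=3$, $h_{10}h_{21}\ne0$ and $h_{20}=0$. Then
$$\Gamma_2=h_{21}h_{10}\frac{2\omega_1-\omega_2}{\omega_1(\omega_2-\omega_1)}.$$
So Theorem 9 applies whenever $\omega_1\ne0$ and $\omega_2\notin\{0,\pm\omega_1,2\omega_1\}$. In the model, put
$$w=w_1+iw_2=\frac i{2\omega_1-\omega_2}\Big(\frac{2z_2}{h_{21}h_{10}}+y^2-2i\omega_1xy+\omega_1(\omega_1-\omega_2)x^2\Big).$$
Differentiation gives
$$\dot w=-i\omega_2w+y^2-\kappa x^2,\qquad\kappa=\omega_1(\omega_1+\omega_2)\ne0.\tag{21}$$
These coordinates have the properties in Lemma 4, with $(m_1,m_2)=(2,2)$ and $(\nu_1,\nu_2)=(1,2)$. For system (1), the right side of (21) has an additional term $O(|w|+|x|^3+|y|^3)$.

The usual quadratic obstruction [11, 12] applies here. Suppose that a control with $|u|\le\bar u$ reaches the target at a small time $T$. Then $|x|+|y|\le CT$ and $\int_0^Tx^2\le T^2\int_0^Ty^2$. Gronwall's inequality gives $\max|w|\le C\int_0^Ty^2$. Hence
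$$w_1(0)=-(1+O(T))\int_0^Ty^2\,dt\le0 .$$
States with $w_1>0$ therefore need at least a fixed positive time, however close they are to the target. No bounded feedback can then satisfy the Lyapunov criterion $\dot V\le-cV^\theta$ of [1, 7]. In particular, the bounded settling time of Theorem 9 cannot in general be replaced by one that tends to zero at the target.

**Example 12 (the two-level system of [1]).** In this example we use the notation of [1]. The Hamiltonians are the Pauli matrices $H_0=\sigma_z$ and $H_1=\sigma_y$. The state is $(r_1e^{i\phi_a},r_2e^{i\phi_b})$, the relative phase is $\phi=\phi_b-\phi_a$, and the target is $r_1=0$. After relabelling, Assumption 2 holds, so Theorem 9 applies. The law proposed in [1] is
$$u=K\operatorname{sign}(r_1\cos\phi)|r_1\cos\phi|^\alpha,\qquad K>0,\quad0<\alpha<1 .$$
It is also the case $n=2$ of the law in [4].

Write $\phi=\pi/2+\theta$ with $0\le\theta<\pi/2$, and put $Z=Kr_1^{\alpha-1}\sin^\alpha\theta$. The closed-loop equations are
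$$\dot r_1=-Zr_1r_2\sin\theta,\qquad\dot\theta=2-Z\cos\theta\,\frac{r_2^2-r_1^2}{r_2}.$$
Consider the region $0<r_1\le\bar r$, $0\le Z\le4$. For small $\bar r$, the angle $\theta$ is small throughout it. At $\theta=0$ we have $\dot\theta=2$. At $Z=4$ we have $\dot\theta\le-1$, and so
$$\dot Z/Z=(1-\alpha)Zr_2\sin\theta+\alpha\dot\theta\cot\theta<0 .$$
Inside the region, $-4r_1\le\dot r_1\le0$. The region is therefore forward invariant, and $r_1(t)\ge r_1(0)e^{-4t}>0$ in it.

Thus, for every $K$ and $\alpha$, an open set of initial states never reaches the target under this law. The proof in [1] treats $|\cos\phi|^{1+\alpha}$ as if it had a positive lower bound, whereas in this region it tends to zero with $r_1$.

## 6 Conclusion

For generic energies and couplings, a connected coupling graph is necessary and sufficient for almost global finite-time stabilization of an eigenstate by one continuous feedback. The amplitude can be arbitrarily small, and the settling time is bounded on compact subsets of the domain of attraction. Two questions remain open: whether the non-resonance conditions can be replaced by controllability alone, and how close the settling time can come to the minimum transfer time.

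## Appendix: Proof of Lemma 5

The case $k=0$ is empty, so let $k\ge2$. For frozen $\zeta$, consider
$$\theta'=F\theta+B\upsilon,\qquad\sigma'=-\ell,\tag{22}$$
with scalar input $\upsilon$. By the definition of $B$, the function $b$ solves (22) for $\upsilon=1$. The linearization of the model along $\bar\xi$ is
$$\eta'=F\eta-b\,(\Delta\zeta)',$$
with state $(\Delta\zeta,\eta)$ and input $(\Delta\zeta)'$. The variable $\theta=\eta+b\Delta\zeta$ satisfies (22) with $\upsilon=\Delta\zeta$. So (22) is controllable on any interval on which this linearization is controllable.

Put $B_0=B$ and $B_{j+1}=FB_j-B_j'$. Call $(\sigma,\zeta)$ *good* if $B_0,\dots,B_{k-1}$ are independent there. We use two standard facts [18]. If (22) is controllable on every interval, then the good values of $\sigma$ are dense. At good points, define the row $\rho$ by $\rho B_j=0$ for $j<k-1$ and $\rho B_{k-1}=1$. Then $\theta_1=\rho\theta$ and its successive derivatives are coordinates in which
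$$\theta_j'=\theta_{j+1}\quad(j<k),\qquad\theta_k'=\upsilon+\sum_ja_j(\sigma,\zeta)\theta_j.\tag{23}$$

Let $b_1=\rho b$. Since $b$ solves (22) with $\upsilon=1$, the function $b_1$ cannot vanish on an interval of $\sigma$. In the time-invariant case, since $k$ is even,
$$b_1=-\frac1{a_1}=\frac1{\det F}>0,\qquad\det F=\prod_{l\ge2}(d_l^2\ell^2+\tau^2\omega_l^2).\tag{24}$$

*Choice of $\zeta_1$ and $p$.* For $p=0$ and $\zeta=0$, the linearization above is a quotient of the controllable system in Lemma 4(iii). Choose $\zeta_1\le1/50$ so that, for $p=0$, all points with $|\zeta|\le5\zeta_1$ are good. For $p$ small in $C^\infty$, they remain good and $b_1>0$ there. We claim that $p$ can be chosen so that every $\zeta\in[2\zeta_1,\infty]$ has a good $\sigma$.

Suppose first that $k\ge4$. On $\{x>0,\ y<0\}$, write the model with time $-\sigma$, state $(\log\lambda,(w_i/x^{m_i})_i)$, and the derivative of $\log\lambda$ as input. This system is analytic and autonomous. By Lemma 4(iii), it satisfies the rank condition after time is adjoined as a state. Hence it satisfies the strong accessibility rank condition. The same is true of the limit model.

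Sontag's theorem [15] states the following for such a system on any compact time interval. There is a residual set of $C^\infty$ inputs for which the linearization along the solution is controllable for every initial state. In our case $\log\lambda=p(\sigma)+\text{const}$, so the input is $-p_\sigma$ for all $\zeta\ge2\zeta_1$. For a compact interval $I$ of length less than $1$, the map $p\mapsto p_\sigma|_I$ is a continuous linear surjection, and so it is open. Apply the theorem to both systems and to all such intervals with rational endpoints. By Baire's theorem, one arbitrarily small $p$ works for all of them. The model covers finite $\zeta$, and the limit model covers $\zeta=\infty$.

For $k=2$, take $p=0$. We check that all points with $\zeta>0$ are good. If $d_2=1$, the model and the limit model are linear. They are controllable by Lemma 4(iii), which suffices. If $d_2=2$, then (21) gives the reference value
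$$\frac w{x^2}=\frac{\lambda^2-\kappa}{i\omega_2-2\lambda}.$$
Its derivative in $\lambda$ has numerator $2(i\omega_2\lambda-\lambda^2-\kappa)\ne0$. So for finite $\zeta$ we have $b\ne0$, while $F$ has no real eigenvector. At $\zeta=\infty$,
$$b=\begin{pmatrix}-1/2\\0\end{pmatrix},\qquad F=\begin{pmatrix}2&0\\-\omega_2&2\end{pmatrix}.$$
In both cases the pair $(F,B)=(F,-Fb)$ is controllable.

*Stabilizing gains of either sign.* Consider the chain
$$\theta_j'=\theta_{j+1}\quad(j<k),\qquad\theta_k'=\sum_jK_j(s)\theta_j .$$
Constant Hurwitz gains have $K_1<0$. We show that for $k\ge4$ there are also bounded periodic stabilizing gains with $\inf K_1>0$.

Start with $K_1=0$. Fix constant Hurwitz gains for the subsystem $(\theta_2,\dots,\theta_k)$. Let $J_0=\int_0^\infty\theta_2\,ds$ for its solution starting at $(0,\dots,0,1)$. Choose a smooth function $f$ on $[0,1]$ whose jet $(f,f',\dots,f^{(k-2)})$ equals $(0,\dots,0,1)$ at both ends, whose interior zeros are simple, and which satisfies $\int_0^1f<-J_0-1$. The jet never vanishes, so there are gains $K_2,\dots,K_k$ on $[0,1]$ for which $\theta_2=f$ is a solution. Follow them by the Hurwitz gains for a long time, and repeat periodically. The subsystem is then exponentially stable.

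Let $\Pi(s)$ be the limit of $\theta_1$ for the solution of the full chain that starts at $(0,\dots,0,1)$ at time $s$. This function is continuous and periodic. If the period is long, then $\Pi(0)<0$, since $\Pi(0)$ is close to $\int_0^1f+J_0$. Choose a positive continuous periodic function $\tilde K$ with $\int\Pi\tilde K<0$ over a period, and set $K_1=t\tilde K$. The simple Floquet multiplier $1$ becomes
$$1+t\int\Pi\tilde K+O(t^2).$$
For small $t>0$, all multipliers lie inside the unit circle.

*Construction of $\phi$.* Cover $[4\zeta_1,\infty]$ by finitely many relatively open intervals $J_i\subset(3\zeta_1,\infty]$, with compact arcs $I_i\subset\mathbb R/\mathbb Z$, such that $I_i\times\bar J_i$ is good and $b_1\ne0$ there. Shrink the arcs so that they are disjoint, and choose one more arc $I_0$ disjoint from them. For each $i\ge1$, choose stabilizing gains for which $K_1b_1$ is negative and bounded away from zero. For $k=2$, constant gains suffice by (24). For $i=0$, use constant gains on the region $|\zeta|\le5\zeta_1$, where $b_1>0$.

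In the coordinates (23), consider the feedback
$$\upsilon=\phi\theta=\sum_jL^{k+1-j}K_j(Ls)\theta_j,\tag{25}$$
where $s$ is measured from the start of the arc. For large $L$,
$$\phi b=L^kK_1b_1+O(L^{k-1})<0 .$$
In the variables $L^{-j}\theta_j$ and the time $Ls$, the closed loop is an $O(1/L)$ perturbation of the stable chain. Its transition matrix over a duration $\Delta s$ therefore has norm at most $CL^{k-1}e^{-\alpha L\Delta s}$ in the original variables.

We apply (25) on arcs whose lengths depend continuously on $\zeta$, and put $\phi=0$ on the rest of the circle. The arc for $i=0$ is the whole circle for $-5\zeta_1\le\zeta\le2\zeta_1$. It shrinks to $I_0$ by $\zeta=3\zeta_1$, equals $I_0$ up to $4\zeta_1$, and disappears by $5\zeta_1$. For $i\ge1$ we use an initial part of $I_i$, whose length is a function supported in $J_i$. These lengths are chosen so that the total length is bounded below.

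For $\zeta\in[\zeta_1,\infty]$, the period in the time $s$ is bounded. So the monodromy matrix has norm at most $CL^Ce^{-\alpha L}$, which is less than $1/2$ for large $L$. For $-5\zeta_1\le\zeta\le\zeta_1$, the closed loop is time-invariant and Hurwitz. Fix such an $L$.

The gain is bounded, is smooth for $\zeta<2\zeta_1$, and depends continuously on $\zeta$ in $L^1(d\sigma)$. Smooth it for $\zeta\ge3\zeta_1/2$ by local averaging in $(\sigma,\zeta)$, using $(\sigma,\tau)$ near $\zeta=\infty$. If the averaging radius is small, then the monodromy matrices remain contractions. The inequality $\phi b\le0$ becomes $\phi b\le1/2$, because $b$ is uniformly continuous.

Finally, $F$ is Hurwitz for $\zeta<0$. On $[-5\zeta_1,-\zeta_1]$, use pole placement to deform $\phi$ smoothly to zero as $\zeta$ decreases, keeping $F+B\phi$ Hurwitz. Put $\phi=0$ for $\zeta\le-5\zeta_1$. In this range $B=-Fb$, so
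$$1-\phi b=\frac{\det(F+B\phi)}{\det F}>0,$$
since both matrices are Hurwitz. The resulting $\phi$ is regular and has the required properties. ∎

## References

[1] S. Kuang, X. Guan, D. Dong. Finite-time stabilization control of quantum systems. *Automatica* 123 (2021), 109327. arXiv:1910.00208.

[2] X. Li, C. Wen, J. Wang. Lyapunov-based fixed-time stabilization control of quantum systems. *J. Automation and Intelligence* 1 (2022), 100005.

[3] E. Taslima, S. Kamal, R. K. Saket, T. N. Dinh. Lyapunov-based prescribed-time stabilisation control of quantum systems. *Int. J. Control* (2024).

[4] Z. Su, S. Kuang, D. Dong. Finite-time stabilization of ladder multi-level quantum systems. arXiv:2505.12303 (2025).

[5] M. Mirrahimi, P. Rouchon, G. Turinici. Lyapunov control of bilinear Schrödinger equations. *Automatica* 41 (2005), 1987–1994.

[6] K. Beauchard, J.-M. Coron, M. Mirrahimi, P. Rouchon. Implicit Lyapunov control of finite dimensional Schrödinger equations. *Systems Control Lett.* 56 (2007), 388–395.

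[7] S. P. Bhat, D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38 (2000), 751–766.

[8] S. P. Bhat, D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. *Math. Control Signals Systems* 17 (2005), 101–127.

[9] J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. *SIAM J. Control Optim.* 33 (1995), 804–833.

[10] J.-M. Coron, I. Rivas. Quadratic approximation and time-varying feedback laws. *SIAM J. Control Optim.* 55 (2017).

[11] H. J. Sussmann. Lie brackets and local controllability: a sufficient condition for scalar-input systems. *SIAM J. Control Optim.* 21 (1983), 686–713.

[12] K. Beauchard, M. Morancey. Local controllability of 1D Schrödinger equations with bilinear control and minimal time. *Math. Control Relat. Fields* 4 (2014), 125–160.

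[13] H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review* 33 (1991), 238–264.

[14] F. Jean. *Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning.* Springer, 2014.

[15] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19 (1992), 221–224.

[16] J.-M. Coron. Linearized control systems and applications to smooth stabilization. *SIAM J. Control Optim.* 32 (1994), 358–386.

[17] L. Corwin, F. P. Greenleaf. *Representations of Nilpotent Lie Groups and Their Applications, Part I.* Cambridge University Press, 1990.

[18] L. M. Silverman. Transformation of time-variable systems to canonical (phase-variable) form. *IEEE Trans. Automat. Control* 11 (1966), 300–303; L. M. Silverman, H. E. Meadows. Controllability and observability in time-variable linear systems. *SIAM J. Control* 5 (1967), 64–73.
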